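\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\usepackage{algorithm,algorithmic}
\renewcommand{\theenumi}{\alph{enumi}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\dist}{\mathrm{dist}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Decentralized Constrained Optimization Without Regularity:\\
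Universal Measurable Digital Protocols Exist Exactly in Dimensions One and Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two or more agents on a strongly connected directed network each hold a smooth convex objective and a closed convex constraint set. Convergence guarantees for this problem normally require Lagrange multipliers or a similar condition that no agent can check alone. We ask whether some protocol converges to a minimizer whenever one exists, allowing each agent complete knowledge of its own data and unlimited local computation. Messages are either finite bit strings or real vectors that the receivers process continuously. For measurable protocols, the answer is positive exactly when there are at most two optimization variables, and then one bit per round suffices. With three variables, no such protocol finds even the optimal value in the limit on every instance, and none always converges to a minimizer when the feasible set is compact. Both failures persist for randomized protocols with success probability $3/4$. Already with two variables and a zero objective, no such protocol guarantees any rate for the distance to the feasible set. Finally, for deterministic protocols that exchange bit strings but need not be measurable, the existence of an always convergent protocol with four or more variables is independent of the ZFC axioms of set theory.
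\end{abstract}

\section{Introduction}
Many multi-agent systems must agree on a decision $\bx\in\bbR^m$ when both the cost and the restrictions on this decision are spread over $M$ agents. The standard convex model is
\begin{equation}\label{eq:problem}
\min_{\bx\in\bbR^m}\; f(\bx):=\sum_{v=1}^M f^v(\bx)\qquad\text{s.t.}\quad \bx\in S:=\bigcap_{v=1}^M S^v,
\end{equation}
where only agent $v$ knows $f^v$ and $S^v$. The agents exchange messages over a directed graph, and each maintains an estimate of the solution.

Shahriari-Mehr and Panahi~\cite{dagp} sought a method for \eqref{eq:problem} with generic convergence properties. Their Double Averaging and Gradient Projection (DAGP) algorithm dispenses with strong convexity, identical constraints and decaying step-sizes. Its analysis retains one joint assumption on the data beyond solvability: a \emph{regular} optimal point must exist, that is, a minimizer with Lagrange multipliers. For a common constraint set this is automatic. For private sets it depends on how sets held by different agents touch, so no agent can verify it alone.

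The problem remains well defined without regularity, and an idealized solver that knows all the data can return its least-norm minimizer. It is therefore natural to suspect that regularity is needed only by methods built on projections and dual variables. An agent might do better by examining the faces of its own set, or by negotiating penalties and precision with its neighbors. In this paper, we decide whether this is possible.

\subsection{Contributions}
We place no limit on local computation. A protocol is \emph{digital} if its messages are finite bit strings. Real messages are also allowed, provided that they are processed continuously, as in DAGP. A protocol is \emph{universal} if it converges to a minimizer on every instance that has one. For $M\geq2$ and any strongly connected graph, we prove the following.
\begin{itemize}
\item For every $m$, a measurable protocol sending one bit per round converges whenever a minimizer exists and $\dim S\in\{0,1,m\}$. It is universal for $m\leq2$ (Theorem~\ref{thm:pos}).
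\item For $m\geq3$, no measurable protocol is universal, even with randomization and a required success probability of only $3/4$. Convergence to a minimizer fails for a linear objective, one compact set and one halfspace. With a cone, a halfspace and a squared hinge objective, even the optimal value cannot be found in the limit (Theorem~\ref{thm:neg}a,b).
\item For $m\geq2$, no measurable protocol achieves a prescribed rate for $\dist(\bx_k,S)$ on all regular instances, even with an instance-dependent constant (Theorem~\ref{thm:neg}c).
\item For $m\geq4$, the existence of a universal deterministic digital protocol, with measurability not required, can be neither proved nor refuted in ZFC, if ZFC is consistent (Theorem~\ref{thm:zfc}).
\end{itemize}

\subsection{Literature Review}
\subsubsection{Decentralized constrained optimization}
Guarantees for local constraints have been obtained under interior-point conditions~\cite{nop} or the existence of multipliers~\cite{aybat,dagp,asy}. The model of agents with unlimited computation who exchange bits was studied by Tsitsiklis and Luo~\cite{tl}, and more recently for the disjointness of convex hulls~\cite{bkms}. These papers count the bits needed for a finite task. We allow infinitely many bits and ask only for convergence.

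\subsubsection{Optimization without constraint qualifications}
Ryu, Liu and Yin~\cite{rly} show that strong duality suffices for asymptotic feasibility and function-value guarantees for Douglas--Rachford splitting. Inconsistent problems are treated in~\cite{bm}. Bolte and Pauwels~\cite{bp} construct smooth convex problems on which particular methods and regularization paths do not converge. Closest to our negative results, Zhang et al.~\cite{fcbio} prove that zero-respecting first-order methods cannot approximate the value of every simple bilevel problem within a fixed horizon. The results of~\cite{bp,fcbio} restrict the method or its oracle, so they do not apply to agents that may compute arbitrary measurable properties of their own data.

\subsubsection{Computation in the limit and set theory}
The solvability complexity index~\cite{sci} counts the limits needed to solve a problem from evaluations of its input. Related barriers for optimization with inexact input appear in~\cite{bhv}. Our agents choose their own, possibly discontinuous, encodings. This resembles the study of Borel relations up to a change of topology on each factor~\cite{hkl}. Davies~\cite{davies} showed that under the continuum hypothesis every real function of two variables is a series of products of one-variable functions, and Shelah~\cite{shelah} showed that this can consistently fail. Theorem~\ref{thm:zfc} is in the same spirit, but concerns one explicit optimization problem. It uses a domination argument going back to Rothberger~\cite{roth} and a theorem of Miller~\cite{miller}. Ben-David et al.~\cite{bd} proved an independence result for a learning problem.

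\subsection{Paper organization}
Section~\ref{sec:setup} defines the communication model and constructs our protocols. Section~\ref{sec:analysis} proves their convergence, introduces the tool behind the impossibility results, and establishes Theorems~\ref{thm:neg} and~\ref{thm:zfc}. The appendix recalls the proof of Miller's theorem.

\subsection{Notation}
Vectors are bold. The superscript $v$ refers to an agent and the subscript $k$ to a round. We write $r_+=\max(r,0)$, $B(\bq,r)$ for a closed ball, and $\mathrm P_C$ for the projection onto a closed convex set $C$. The dimension of a convex set is that of its affine hull. The optimal value, solution set and least-norm minimizer of \eqref{eq:problem} are $f^*$, $X^*$ and $\bx^\dagger$. We set
\[
d(\bx)=\sum_v\dist(\bx,S^v),\qquad \psi(r)=\big((1+r)_+\big)^2 .
\]
The function $d$ is convex and vanishes exactly on $S$. The cardinality of $\bbR$ is $\mathfrak c$.

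\subsection{Preliminaries}
\begin{definition}[Regularity~\cite{dagp}]
Problem \eqref{eq:problem} is regular if there are $\bx^*\in X^*$ and vectors $\bnu^v$ normal to $S^v$ at $\bx^*$ such that $\nabla f(\bx^*)+\sum_v\bnu^v=\bzero$.
\end{definition}
A problem with a minimizer is regular if $S$ has interior, or if all the sets are polyhedral near that minimizer. This follows from the sum rule for normal cones~\cite[Cor.~23.8.1]{rock}.

\begin{definition}[$\lambda$-set]
A set $X\subset\bbN^\bbN$ is a $\lambda$-set if every countable subset of $X$ is a countable intersection of relatively open subsets of $X$.
\end{definition}

\begin{lemma}\label{lem:convex}
Let finite convex functions $F_j$ converge to a finite convex function $F$ at all rational points. Then the convergence is locally uniform. If $F$ has a unique minimizer $\bp$ and $\delta>0$, then for large $j$ all minimizers of $F_j$ lie in $B(\bp,\delta)$.
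\end{lemma}
\begin{proof}
The first claim is~\cite[Thm.~10.8]{rock}. For large $j$, it implies that $F_j>F_j(\bp)$ on the boundary of $B(\bp,\delta)$. By convexity, the same inequality holds outside the ball.
\end{proof}

\section{Problem Setup and Proposed Method}\label{sec:setup}
\subsection{Problem setup}
\begin{assumption}[Local data]\label{ass:data}
Agent $v$ holds $D^v=(f^v,S^v)$, where $f^v:\bbR^m\to\bbR$ is convex with Lipschitz gradient, and $S^v$ is nonempty, closed and convex.
\end{assumption}
\begin{assumption}[Solvability]\label{ass:solv}
The set $X^*$ is nonempty.
\end{assumption}
\begin{assumption}[Network]
There are $M\geq2$ agents on a fixed, strongly connected directed graph. Each knows $M$ and its own label.
\end{assumption}
An \emph{instance} is a tuple $I=(D^1,\dots,D^M)$ satisfying Assumptions~\ref{ass:data} and~\ref{ass:solv}. The set of local data carries the $\sigma$-algebra generated by the values $f^v(\bx)$ and $\dist(\bx,S^v)$, $\bx\in\bbR^m$.

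\begin{definition}[Protocol]\label{def:protocol}
In round $k$, agent $v$ broadcasts a message from a prescribed closed subset of a Euclidean space. It also forms estimates $\bx_k^v\in\bbR^m$ of a minimizer and $e_k^v\in\bbR$ of $f^*$. Each of these is given by a rule that depends on $D^v$, a shared random seed $\omega$, and the messages received in earlier rounds, and is continuous in those messages. The protocol is
\begin{enumerate}
\item \emph{digital} if all messages lie in $\bbN$, in which case continuity is no restriction;
\item \emph{measurable} if, for fixed received messages, every rule is measurable in $(D^v,\omega)$;
\item \emph{deterministic} if it ignores $\omega$.
\end{enumerate}
It \emph{solves} an instance if all sequences $(\bx^v_k)_k$ converge to one point of $X^*$. It is \emph{universal} if it solves every instance.
\end{definition}

An integer encodes a bit string of any length. Digital protocols therefore include quantized methods with adaptive precision and arbitrary branching. DAGP and decentralized ADMM in exact arithmetic are measurable protocols, because gradients, projections and proximal maps are continuous in their argument and measurable in the data. Exact real messages followed by discontinuous processing are not covered. Some such restriction is necessary, since one real number can encode all of $D^v$.

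\subsection{Proposed algorithm}
Our protocols serve to establish existence, and we make no claim about their efficiency. They are assembled from four operations.

\subsubsection{Streaming}
Agent $v$ answers, in a fixed order, all questions of the forms
\[
f^v(\bq)<r\,?\qquad \dist(\bq,S^v)<r\,?\qquad B(\bq,r)\subset S^v\,?
\]
with $\bq$ and $r$ rational, and $r>0$ in the last one. Each answer is a measurable function of $D^v$. Interleaving the $M$ answer sequences gives the \emph{code} of the instance. The agents tag each answer with its origin and position, write it in self-delimiting form, and forward newly received answers in order of arrival, alternating with their own. At one bit per round, every agent thus obtains every prefix of the code. Any estimate computed from a finite prefix is measurable.

\subsubsection{Decoding}
Write $I_j\to I$ if the codes of $I_j$ and $I$ share their first $j$ bits for every $j$. By Lemma~\ref{lem:convex}, the functions $f$ and $d$ of $I_j$ then converge locally uniformly to those of $I$. A map $\Phi$ from a class $\calK$ of instances to $\bbR^m$ is \emph{stable} if $\Phi(I_j)\to\Phi(I)$ whenever $I_j\to I$ within $\calK$.

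\begin{lemma}\label{lem:decode}
Let stable maps $\Phi_n$ converge pointwise to $\Phi$ on $\calK$. There is a function of finite bit strings, called a decoder, whose values on the prefixes of the code of any $I\in\calK$ converge to $\Phi(I)$.
\end{lemma}
\begin{proof}
Given $j$ bits, let $\calK'$ consist of the instances in $\calK$ with that prefix. Take the largest $n\leq j$ for which $\Phi_n(\calK')$ has diameter at most $1/n$, and return a point of $\Phi_n(\calK')$. Return $\bzero$ if this is impossible. By stability, each fixed $n$ qualifies for all sufficiently long prefixes of the code of $I$. Hence the selected $n$ tends to infinity, and the output is within $1/n$ of $\Phi_n(I)$.
\end{proof}

\subsubsection{Penalization}
Define
\begin{equation}\label{eq:penalty}
\bx_{n,\lambda}=\argmin_{\bx}\; f(\bx)+\lambda d(\bx)+\tfrac1n\|\bx\|^2 .
\end{equation}
This map is stable by Lemma~\ref{lem:convex}. The \emph{regular decoder} is built from $\Phi_n=\bx_{n,n}$ on the class of regular instances.

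\subsubsection{Line identification}
A \emph{hypothesis} $H$ consists of a coordinate $i$, rationals $a<a'$ and an integer $\rho\geq1$. It asserts that $S$ meets both compact sets
\[
\{x_i=a\}\cap B(\bzero,\rho)\qquad\text{and}\qquad\{x_i=a'\}\cap B(\bzero,\rho).
\]
Fix an enumeration of the hypotheses. Let $\calK_H$ be the class of instances that satisfy $H$ and have $\dim S=1$. On $\calK_H$ the two meeting points $\bp,\bq$ are unique. Put $\gamma(t)=\bp+t(\bq-\bp)$ and
\begin{equation}\label{eq:line}
t_n=\argmin_{t\in\bbR}\; f(\gamma(t))+n\,d(\gamma(t))+t^2/n .
\end{equation}
The \emph{$H$-decoder} is built from $\Phi_n=\gamma(t_n)$ on $\calK_H$. Algorithm~\ref{alg} selects $H$ by Gold's identification by enumeration~\cite{gold}.

\begin{algorithm}[t]
\caption{Estimate from the first $j$ bits of the code}\label{alg}
\begin{algorithmic}[1]
\IF{the bits show that some ball lies in every $S^v$}
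\STATE Let $\bc_j$ be the output of the regular decoder.
\ELSE
\STATE Let $H$ be the first hypothesis satisfied by some instance with these bits.
\STATE Let $\bc_j$ be the output of the $H$-decoder, or $\bzero$ if there is no such $H$.
\ENDIF
\STATE Let $C_j$ be the closed convex hull of the feasible sets of all instances with these bits.
\STATE Return $\mathrm P_{C_j}(\bc_j)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}
We first analyze the two protocols above. We then develop a continuity property shared by all measurable protocols and use it to show that the planar result does not extend to $\bbR^3$.

\subsection{Convergence of the proposed protocols}
\begin{theorem}\label{thm:pos}
For every $m$, each of the following classes is solved by a deterministic measurable protocol in which every agent sends one bit per round:
\begin{enumerate}
\item the regular instances;
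\item the instances with $\dim S\in\{0,1,m\}$.
\end{enumerate}
In particular, such a protocol is universal for $m\leq2$.
\end{theorem}
\begin{proof}
Each agent applies the same decoder to the longest prefix it holds, so all agents have the same limit.

\textbf{Regular instances.} Let $\lambda_0=\max_v\|\bnu^v\|$. Since $\langle\bnu^v,\mathrm P_{S^v}(\bx)-\bx^*\rangle\leq0$, convexity gives
\[
f(\bx)\geq f^*-\sum_v\langle\bnu^v,\bx-\bx^*\rangle\geq f^*-\lambda_0d(\bx).
\]
Comparing $\bx_{n,n}$ with $\bx^\dagger$ in \eqref{eq:penalty}, we obtain
\[
(n-\lambda_0)\,d(\bx_{n,n})+\tfrac1n\|\bx_{n,n}\|^2\leq\tfrac1n\|\bx^\dagger\|^2,
\qquad f(\bx_{n,n})\leq f^*+\tfrac1n\|\bx^\dagger\|^2 .
\]
The sequence is thus bounded, and its cluster points are minimizers of norm at most $\|\bx^\dagger\|$. Hence $\bx_{n,n}\to\bx^\dagger$, and Lemma~\ref{lem:decode} proves part a.

\textbf{The class $\calK_H$.} If $I_j\to I$ in $\calK_H$, every cluster point of the corresponding points $\bp_j$ lies in $S\cap\{x_i=a\}=\{\bp\}$. So $\bp$ is stable, and likewise $\bq$. By Lemma~\ref{lem:convex}, $\gamma(t_n)$ is stable.

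Put $g=f\circ\gamma$ and $J=\gamma^{-1}(S)$, a closed interval containing $[0,1]$. Let $\tau_n$ minimize $g(t)+t^2/n$ on $\bbR$. If $g$ has a minimizer, $\tau_n$ converges to the one of least absolute value. Otherwise $g$ is strictly monotone, and $\tau_n$ tends to infinity in the direction of decrease. In that case $J$ is bounded in this direction, by Assumption~\ref{ass:solv}. In both cases $\mathrm P_J(\tau_n)$ converges to a minimizer of $g$ on $J$.

It remains to show that $t_n-\mathrm P_J(\tau_n)\to0$. If $\tau_n\in J$, then $t_n=\tau_n$. Suppose $\tau_n>\beta:=\max J$. The objective in \eqref{eq:line} decreases on $(-\infty,\beta]$, so $t_n\geq\beta$. For $\epsilon>0$, its slopes on $[\beta+\epsilon,\infty)$ are at least $g'(\beta)+n\,d(\gamma(\beta+\epsilon))/\epsilon$. This is positive for large $n$, and then $t_n\leq\beta+\epsilon$. The case $\tau_n<\min J$ is symmetric. Hence the $H$-decoder converges to a minimizer on $\calK_H$.

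\textbf{Algorithm~\ref{alg}.} Since $S\subset C_j$, the final projection does not increase the distance to any minimizer. If $\dim S=m$, the instance is regular and the first branch is eventually used. If $\dim S=1<m$, that branch is never used, and some hypothesis is true. A false hypothesis is eventually discarded, because $d$ has a positive minimum on one of its two compact sets. The first true hypothesis is therefore used from some time on. If $S=\{\bp\}$, Lemma~\ref{lem:convex} applied to $d$ shows that $C_j$ shrinks to $\{\bp\}$, so the output converges to $\bp$ whatever $\bc_j$ is.
\end{proof}

\subsection{Random placement: a tool for analyzing arbitrary protocols}
An agent's messages may depend discontinuously on its data, so a small change in the instance can alter the whole run. We remove this effect by placing a fixed configuration in a random affine position. Only the relative position $\theta$ of two sets is varied, and neither agent observes it.

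\begin{lemma}\label{lem:random}
Let $D^1(\cdot)$ and $D^2(\cdot)$ be measurable maps from $\bbR^p$ to local data. For $\theta$ in a metric space, let $\Gamma_\theta$ be an invertible affine map of $\bbR^p$ whose coefficients are continuous in $\theta$. Let $\bxi$ be standard Gaussian and independent of $\omega$. Run a measurable protocol on $D^1(\bxi)$ and $D^2(\Gamma_\theta\bxi)$, with fixed data at the other agents. If $\theta_j\to\theta$, then every message and estimate at $\theta_j$ converges in probability to its counterpart at $\theta$.
\end{lemma}
\begin{proof}
By dominated convergence, we may fix $\omega$. Write $\bb_j=\Gamma_{\theta_j}\bxi$ and $\bb=\Gamma_\theta\bxi$. Then $\bb_j\to\bb$ pointwise, and their nondegenerate Gaussian laws converge in total variation.

Let $\Psi$ be a Borel map from $\bbR^p$ to a separable metric space, and let $\eta>0$. Lusin's theorem~\cite[Thm.~17.12]{kechris} gives a compact set $Z$ on which $\Psi$ is continuous, with $\bbP(\bb\in Z)>1-\eta$. For large $j$, both $\bb_j$ and $\bb$ lie in $Z$ with probability at least $1-3\eta$. Since $\Psi$ is uniformly continuous on $Z$ and $\eta$ is arbitrary, $\Psi(\bb_j)\to\Psi(\bb)$ in probability.

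The possible message histories before round $k$ form a closed subset $\calH$ of a Euclidean space. For given local data, a rule of round $k$ is a continuous vector-valued function on $\calH$. Such functions form a separable metric space under locally uniform convergence, and its Borel sets are generated by the evaluations. The rule of agent 2 is thus a Borel function $\Psi(\bb)$, and converges in probability by the previous paragraph. The rules of the other agents do not depend on $\theta$. Evaluation is jointly continuous in the rule and the history, so induction on $k$ completes the proof.
\end{proof}

\subsection{Impossibility of universal convergence}
\begin{theorem}\label{thm:neg}
Fix a measurable protocol, in which every agent may hear every message. Let $\bx_k$ and $e_k$ be the estimates of any one agent.
\begin{enumerate}
\item \textbf{Minimizer.} If $m\geq3$, there is an instance with $S^1$ compact and $f$ a fixed coordinate function on which $\bx_k$ converges to a minimizer with probability less than $3/4$.
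\item \textbf{Optimal value.} If $m\geq3$, there is an instance with $S^1$ a cone and $f^*\in\{0,1\}$ on which $e_k\to f^*$ with probability less than $3/4$. The same statement holds for each of the events $f(\bx_k)\to f^*$ and $\dist(\bx_k,X^*)\to0$.
\item \textbf{Feasibility rate.} If $m\geq2$ and $0<\epsilon_k\to0$, there is an instance with $S^1$ compact and $f=0$ on which $\dist(\bx_k,S)=\mathcal O(\epsilon_k)$ with probability less than $3/4$.
\end{enumerate}
In all three cases $S^2$ is a halfspace, and $D^v=(0,\bbR^m)$ for $v>2$.
\end{theorem}

For a deterministic protocol, each conclusion means that the event fails. Together, Theorems~\ref{thm:pos} and~\ref{thm:neg} show that a universal measurable protocol exists if and only if $m\leq2$.

\begin{remark}[The role of private constraints]
Instances with a common constraint set are regular, so they are solvable in every dimension at one bit per round. Theorem~\ref{thm:neg} shows that giving one agent a private halfspace and another a private convex set destroys solvability, however long the messages are. The hard families below do not depend on the protocol and may be disclosed to its designer.
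\end{remark}

\begin{remark}[Distance to the intersection]
Theorem~2 of~\cite{dagp} bounds the distance of the averaged DAGP iterate to each $S^v$, and infers the same rate for its distance to $S$. Instances with $f=0$ are regular with zero multipliers. Part c therefore shows that this inference needs a further assumption, such as an error bound, and that no other measurable protocol avoids the need for one. It does not contradict the bounds for the individual sets.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:neg} using random placement}
We work in the smallest stated dimension. Additional coordinates are forced to vanish in $S^1$. In each part we suppose that the event has probability at least $3/4$ on every instance of our family, hence also after averaging over $\bxi$, and derive a contradiction. All data below depend measurably on their parameters.

\subsubsection{A convex surface with creases}
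Let $\calC\subset[0,1]$ be the middle-thirds Cantor set. It has $2^{n-1}$ gaps of level $n\geq1$, each of length $3^{-n}$. For a gap $G$ of level $n$ with midpoint $c_G$ and right endpoint $r_G$, define on $Q=[-1,1]\times[0,1]$
\[
a_G(s,y)=4^{-n}\Big(y-c_G+\tfrac14(-1)^n3^{-n}s\Big).
\]
The \emph{crease} $\{a_G=0\}$ lies in the strip $y\in G$. For $\theta\in\calC$, put
\[
A=\sum_G(a_G)_+,\qquad A_\theta=\sum_{G:\,r_G\leq\theta}a_G .
\]
The function $A$ is continuous and convex, with $0\leq A\leq1/2$ on $Q$. The function $A_\theta$ is affine. Its coefficients are continuous in $\theta$, because each condition $r_G\leq\theta$ is locally constant on $\calC$ and the series converge uniformly. Moreover $A\geq A_\theta$, with equality exactly on
\[
T_\theta=\{(s,y)\in Q:\ a_G(s,y)\geq0\text{ if }r_G\leq\theta,\ \ a_G(s,y)\leq0\text{ if }r_G>\theta\}.
\]
We use three properties of this set.
\begin{itemize}
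\item[(i)] It contains the segment $y=\theta$.
\item[(ii)] If $\theta=r_G$ and $G$ has level $n$, it contains the crease of $G$ and lies in $\{a_G\geq0\}$. Hence $y$ has a unique minimizer on $T_\theta$, at which $s=(-1)^n$.
\item[(iii)] If $\theta$ is not a right endpoint, then $y\geq\theta$ on $T_\theta$. Indeed, either $\theta=0$ or gaps accumulate at $\theta$ from the left.
\end{itemize}
The right endpoints of even level are dense in $\calC$, and so are those of odd level.

\subsubsection{Minimizer}
Use coordinates $(s,y,z)$ and set $\ell_{\bxi}=\xi_1+\xi_2s+\xi_3y$. Take $f^1=y$, $f^2=0$ and
\[
S^1=\{(s,y)\in Q,\ A\leq z-\ell_{\bxi}\leq1\},\qquad S^2=\{z\leq A_\theta+\ell_{\bxi}\}.
\]
The set $S^1$ depends only on $\bxi$. The three coefficients of $S^2$ are a translate of $\bxi$, so Lemma~\ref{lem:random} applies. The feasible set is the graph of $A_\theta+\ell_{\bxi}$ over $T_\theta$, which is nonempty and compact.

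Let $s_k$ be the first coordinate of $\bx_k$. By Lemma~\ref{lem:random}, the function
\[
p_k(\theta)=\bbE\,\mathrm P_{[0,1]}\big((1+s_k)/2\big)
\]
is continuous on $\calC$. By (ii), $\liminf_kp_k\geq3/4$ at right endpoints of even level, and $\limsup_kp_k\leq1/4$ at those of odd level. For every $N$, the sets
\[
\bigcup_{k\geq N}\{p_k>2/3\}\qquad\text{and}\qquad\bigcup_{k\geq N}\{p_k<1/3\}
\]
are therefore open and dense in $\calC$. Since $\calC$ has no isolated points, the Baire category theorem gives a $\theta$ that belongs to all of them and is not an endpoint of any gap. At this $\theta$,
\[
\limsup_kp_k(\theta)-\liminf_kp_k(\theta)\geq1/3 .
\]
On the other hand, $s_k$ converges with probability at least $3/4$. Dominated convergence on that event bounds the same difference by $1/4$, a contradiction.

\subsubsection{Optimal value}
Write $A_\theta(0,y)=\alpha_\theta+\beta_\theta y$. Use coordinates $(t,y,z)$, and set $y'=y-\xi_1t$ and $z'=z-\xi_2t-\xi_3y$. In the coordinates $(t,y',z')$, define
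\begin{align*}
S^1&=\{t\,(1,u,w):\ t\geq0,\ 0\leq u\leq1,\ A(0,u)\leq w\leq1\},\\
S^2&=\{z'\leq\alpha_\theta t+\beta_\theta y'\}.
\end{align*}
The set $S^1$ is a closed convex cone that depends only on $\bxi$. In the original coordinates, $S^2=\{z\leq b_2t+b_3y\}$, where
\[
\bb=\Gamma_\theta\bxi=\big(\theta+\xi_1,\ \ \alpha_\theta-\beta_\theta\xi_1+\xi_2,\ \ \beta_\theta+\xi_3\big).
\]
The map $\Gamma_\theta$ is invertible. Take $f^1=0$ and
\[
f^2=\psi\circ\ell,\qquad \ell(t,y,z)=\frac{y-b_1t}{\sqrt{1+b_1^2}} .
\]
This function is convex and $2$-smooth, and $D^2$ depends only on $\bb$.

In the primed coordinates, the feasible points are $t\,(1,u,A_\theta(0,u))$ with $t\geq0$ and $(0,u)\in T_\theta$. At such a point $\ell=t(u-\theta)/\sqrt{1+b_1^2}$. If $\theta=r_G$, we may take $u=c_G<\theta$, so $f^*=0$ is attained for large $t$. Otherwise (iii) gives $\ell\geq0$ on $S$, so $f^*=1$ is attained at the origin. Thus Assumption~\ref{ass:solv} holds, and
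\[
f^*=0\ \text{ at right endpoints},\qquad f^*=1\ \text{ at all other points of }\calC .
\]

The function $p_k(\theta)=\bbE\,\mathrm P_{[0,1]}(e_k)$ is continuous by Lemma~\ref{lem:random}. At right endpoints $\limsup_kp_k\leq1/4$, so each set $\bigcup_{k\geq N}\{p_k<1/2\}$ is open and dense. Their intersection contains a point that is not a right endpoint. There $\liminf_kp_k\geq3/4$, a contradiction.

The same argument applies to $f(\bx_k)$, which is a continuous function of $(\bb,\bx_k)$. Finally, $\dist(\bx_k,X^*)\to0$ implies $f(\bx_k)\to f^*$, because $\ell\leq0$ on $X^*$ and $\psi$ is Lipschitz on $(-\infty,1]$.

\subsubsection{Feasibility rate}
Enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$, and let $h(\theta)=\sum_j2^{-j}(\theta-q_j)_+$. Its conjugate $h^*$ has domain $[0,1]$ and takes values in $[0,1]$ there. For $\theta\in(0,1)$, take $f^1=f^2=0$ and
\begin{align*}
S^1&=\{(y,z):\ 0\leq y\leq1,\ h^*(y)\leq z-\xi_1-\xi_2y\leq1\},\\
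S^2&=\{(y,z):\ z\leq\xi_1-h(\theta)+(\xi_2+\theta)y\}.
\end{align*}
Lemma~\ref{lem:random} applies again. By the equality case of the Fenchel--Young inequality, the $y$-coordinates of feasible points form the nonempty set $\partial h(\theta)$.

Let $y_k$ be the first coordinate of $\bx_k$, and let $\Theta_N$ consist of those $\theta$ for which
\[
\bbP\big(\dist(y_k,\partial h(\theta))\leq N\epsilon_k\text{ for all }k\big)\geq2/3 .
\]
By our supposition, these sets cover $(0,1)$. By the Baire category theorem, some $\Theta_N$ is dense in an open interval. Choose a rational $q$ in that interval. Then $\partial h(q)=[y_-,y_+]$ has length $\delta>0$. Fix $k$ with $N\epsilon_k\leq\delta/3$.

For $\theta\in\Theta_N$ with $\theta<q$, monotonicity of $\partial h$ gives $\bbP(y_k\leq y_-+\delta/3)\geq2/3$. Let $\theta\uparrow q$ within $\Theta_N$. By Lemma~\ref{lem:random} and the portmanteau theorem for closed sets, this inequality also holds at $\theta=q$. Approaching from the right gives $\bbP(y_k\geq y_+-\delta/3)\geq2/3$ at $\theta=q$. The two events are disjoint, a contradiction. \qed

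\begin{remark}[The two protocols cannot be merged]
The proof of part a uses success only at right endpoints and at a point that is not an endpoint of any gap. In the first case both sets are polyhedral near the minimizer, so the instance is regular. In the second case $T_\theta$ is a segment. Hence, for $m\geq3$, the two classes in Theorem~\ref{thm:pos} are each solvable by a measurable protocol, but their union is not.
\end{remark}

\subsection{Protocols without measurability}
Lemma~\ref{lem:random} relies on measurability. We now show that for $m\geq4$ the usual axioms do not determine whether this hypothesis can be removed. Consider the following statement, written $\mathfrak b=\mathfrak c$ in set theory:
\begin{itemize}
\item[(D)] For every family of fewer than $\mathfrak c$ sequences in $\bbN^\bbN$, there is a sequence that eventually exceeds each member of the family.
\end{itemize}
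Diagonalization shows that the continuum hypothesis implies (D). We also need the following known result.

\begin{lemma}[Miller~\cite{miller}]\label{lem:miller}
If ZFC is consistent, then so is ZFC together with the statement that there is no $\lambda$-set of cardinality $\mathfrak c$.
\end{lemma}

\begin{theorem}\label{thm:zfc}
Consider deterministic digital protocols that need not be measurable.
\begin{enumerate}
\item If (D) holds, then for every $m$ there is a universal protocol sending one bit per round.
\item If a universal protocol exists for some $m\geq4$, then there is a $\lambda$-set of cardinality $\mathfrak c$.
\end{enumerate}
Consequently, if ZFC is consistent, the existence of a universal protocol for any fixed $m\geq4$ is independent of ZFC.
\end{theorem}
\begin{proof}
\textbf{Locally chosen penalty schedules.} For an instance $I$, let $\bx_{n,\infty}$ minimize $F_n=f+\|\cdot\|^2/n$ over $S$. Comparison with $\bx^\dagger$ gives $\|\bx_{n,\infty}\|\leq\|\bx^\dagger\|$ and $f(\bx_{n,\infty})\leq f^*+\|\bx^\dagger\|^2/n$. Hence $\bx_{n,\infty}\to\bx^\dagger$. For fixed $n$, we have
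\[
F_n(\bx_{n,\lambda})+\lambda d(\bx_{n,\lambda})\leq F_n(\bx_{n,\infty}).
\]
Since $F_n$ is strongly convex, this implies $\bx_{n,\lambda}\to\bx_{n,\infty}$ as $\lambda\to\infty$. Choose $\kappa_I\in\bbN^\bbN$ such that
\[
\|\bx_{n,\lambda}-\bx_{n,\infty}\|\leq1/n\qquad\text{for all }\lambda\geq\kappa_I(n).
\]

There are $\mathfrak c$ possible local data. Well-order them so that each has fewer than $\mathfrak c$ predecessors. For a given $D$, fewer than $\mathfrak c$ instances can be assembled from $D$ and its predecessors. By (D), there is a schedule $\lambda_D\in\bbN^\bbN$ that eventually exceeds $\kappa_I$ for each of these instances.

Agent $v$ interleaves its stream with a unary encoding of $\lambda_{D^v}$. Set $\lambda(n)=\max_v\lambda_{D^v}(n)$. One agent holds the last of $D^1,\dots,D^M$ in the well-ordering, so $\lambda(n)\geq\kappa_I(n)$ for large $n$. Therefore $\Phi_n=\bx_{n,\lambda(n)}$ converges to $\bx^\dagger$ on every instance. A finite prefix of the extended code determines $\lambda(n)$, so $\Phi_n$ is stable for that code. The decoder of Lemma~\ref{lem:decode} proves part a.

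\textbf{From a protocol to a $\lambda$-set.} It suffices to use four coordinates $(t,w,z,y)$. For a countably infinite set $E=\{c_1,c_2,\dots\}\subset[0,1]$, let $S^1$ be the convex cone generated by
\[
\{(1,u,u^2,0):0\leq u\leq1\}\ \cup\ \{(1,c_n,c_n^2,-1/n):n\geq1\}.
\]
This generating set is compact and lies in $\{t=1\}$, so $S^1$ is closed. For $\theta\in[0,1]$, let $S^2=\{z-2\theta w+\theta^2t\leq0\}$. Take $f^1=\psi(y)$, $f^2=0$, and $D^v=(0,\bbR^m)$ for $v>2$.

On a generator, $z-2\theta w+\theta^2t=(w-\theta)^2$. Hence $S$ is the cone spanned by the generators with $w=\theta$. It contains a point with $y<0$ if and only if $\theta\in E$. The optimal value is thus $0$ for $\theta\in E$ and $1$ otherwise, and it is always attained.

There are countably many finite message histories. List the replies of agent 2 to all of them as a point $\sigma(\theta)\in\bbN^\bbN$, which does not depend on $E$. Put $X=\sigma([0,1])$. For fixed $E$, the first $k$ rounds consult only finitely many entries of $\sigma(\theta)$. So $f(\bx^1_k)$ is a locally constant function on $X$. If the protocol is universal, then
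\begin{equation}\label{eq:gdelta}
\theta\in E\quad\Longleftrightarrow\quad\sigma(\theta)\in\bigcap_N\bigcup_{k\geq N}\big\{f(\bx_k^1)<1/2\big\}.
\end{equation}
Any two distinct values of $\theta$ are separated by some $E$, so $\sigma$ is injective and $X$ has cardinality $\mathfrak c$. By \eqref{eq:gdelta}, every countably infinite subset of $X$ is a countable intersection of relatively open sets. For finite subsets this is automatic. This proves part b.

The continuum hypothesis is consistent with ZFC if ZFC is consistent, by G\"odel's theorem. Parts a and b and Lemma~\ref{lem:miller} now give the independence.
\end{proof}

\section{Conclusion}
We determined when decentralized convex optimization with private constraints can be solved assuming only that a minimizer exists. Among measurable protocols with digital or continuously processed messages, a universal one exists exactly for $m\leq2$. For $m\geq3$, a convergence theorem for any such protocol must restrict the instances further, as the regularity assumption of~\cite{dagp} does. Without measurability, the existence of a universal deterministic digital protocol is independent of ZFC for $m\geq4$. For $m=3$, such a protocol exists under (D), and we do not know whether ZFC alone provides one.

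\appendices
\section{Proof of Lemma~\ref{lem:miller}}
We recall the forcing argument for completeness. Add $\aleph_2$ Cohen reals to a model $V$ of the continuum hypothesis, so that $\mathfrak c=\aleph_2$. Suppose a condition forces that $x_\alpha$, $\alpha<\omega_2$, are distinct points of $\bbN^\bbN$. Each $x_\alpha$ is a Borel function, coded in $V$, of countably many generic coordinates. There are only $\aleph_1$ such codes in $V$. By the $\Delta$-system lemma, we may pass to $\aleph_2$ indices and assume that $x_\alpha=F(r,c_\alpha)$ for a single Borel function $F$. Here $r$ is the generic on the root, which includes the support of the condition. The points $c_\alpha\in\{0,1\}^\bbN$ are Cohen reals over $V[r]$ on disjoint sets of coordinates.

The map $F(r,\cdot)$ is continuous on a dense $G_\delta$ set $Z$ coded in $V[r]$. By genericity, the points $c_n$, $n<\omega$, lie in $Z$ and are dense. Let $U$ be any $G_\delta$ set containing all $x_n$, $n<\omega$. Then $\{c\in Z:F(r,c)\in U\}$ is a dense $G_\delta$ set whose code depends on countably many coordinates. It therefore contains $c_\alpha$ for all but countably many $\alpha$. Thus $U$ contains uncountably many $x_\alpha$, and no set containing all the $x_\alpha$ is a $\lambda$-set. \qed

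\end{document}
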